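# Sharp large deviations and a phase transition for the binary search scheme at fixed prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ specimens is contaminated with a fixed probability $p\in(0,1)$, independently of the others. The contaminated ones are located by testing pools and halving the positive ones. Papanicolaou proved that the number $T(N)\le 2N-1$ of tests is asymptotically normal. We extend this theorem into both tails by determining $\mathbb P\{T(N)=k\}$, up to a factor $1+o(1)$, whenever $k\le 2N-2$ and $k/\ln N\to\infty$.

The answer changes form when $k$ is of order $N^\gamma$, for an explicit $\gamma=\gamma(p)\in(0,1)$. Above this order a saddle-point formula holds, with relative error $O(1/N)$ when $k/N$ stays away from $0$. Below it that formula fails. At and below it, as long as $k/\ln N\to\infty$, the probabilities are given by the limit density of a Galton–Watson process. We also determine exactly which exponential tilts of $T(N)$ are asymptotically normal.

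## 1 Introduction

Suppose that each of $N$ specimens is contaminated with probability $p$ and clean with probability $q:=1-p$, independently. Throughout the paper $p\in(0,1)$ is fixed. A test applied to a group of specimens tells whether the group is contaminated, that is, whether it has a contaminated member. Such tests go back to Dorfman [6]; see [1] for a survey.

The binary search scheme of Papanicolaou [13] begins by testing the whole collection. A contaminated group of size $n\ge2$ is divided into a first part of size $n':=\lfloor n/2\rfloor$ and a second part of size $n'':=\lceil n/2\rceil$. The first part is tested. The second is tested only if the first is positive, since otherwise it is known to be contaminated. The contaminated parts are then treated in the same way. Let $T(N)$ be the total number of tests, so that $1\le T(N)\le 2N-1$, and put
$$g(z;N):=\mathbb E\big[z^{T(N)}\big],\qquad \mu(N):=\mathbb E[T(N)].$$

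The main result of [13] (Theorem 6 and Corollary 7 there) is that the standardized $T(N)$ converges to a standard normal variable, in distribution and with all moments. The sequel [14] estimates the mean and the variance when $p$ decays like a power of $N$. For a different procedure, pairwise testing, a large deviation principle is proved in [15]. We know of no published large deviation asymptotics for $T(N)$.

The theorem of [13] describes a window of width of order $\sqrt N$. It gives no asymptotic value for the probability of a rare event, such as exceeding a budget of $(1+\eta)\mu(N)$ tests. Our aim is to describe, with small relative error, almost the entire distribution. The answer involves the constants
$$\zeta:=\frac{\sqrt{q^2+4q}-q}{2},\qquad \kappa:=1-\zeta-\zeta^2=\frac{p\zeta^2}{q}\in(0,1),\qquad \gamma:=\log_2(1+\kappa). \tag{1.1}$$
For example, $p=1/2$ gives $\zeta=1/2$ and $\gamma=\log_2(5/4)$.

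For $z>0$ define the tilted law
$$\mathbb P_z\{T(N)=k\}:=\frac{z^k\,\mathbb P\{T(N)=k\}}{g(z;N)}, \tag{1.2}$$
and let $\mu_z$ and $\sigma_z^2$ be its mean and variance. The mean increases from $1$ to $2N-1$ with $z$. For $2\le k\le 2N-2$ we can therefore set
$$\mathcal A(N,k):=\frac{g(z;N)}{z^k\sigma_z}\cdot\frac{j^{j+1/2}e^{-j}}{j!},\qquad\text{where }\mu_z=k,\quad j:=2N-1-k. \tag{1.3}$$
The last factor tends to $1/\sqrt{2\pi}$ as $j\to\infty$. We prove the following.

* Uniformly for $CN^\gamma\le k\le 2N-2$, where $C=C(p)$,
$$\mathbb P\{T(N)=k\}=\mathcal A(N,k)\Big[1+O\Big((N^\gamma/k)^{1/(1-\gamma)}\Big)\Big].$$
The exponent $\gamma$ is sharp: for $2\le k=o(N^\gamma)$ the quantity $\mathcal A(N,k)$ is too large by an unbounded factor (Theorem 3).

* If $k=O(N^\gamma)$ and $k/\ln N\to\infty$, then
$$\mathbb P\{T(N)=k\}\sim pq^{N-1}\zeta^{1-k}\,b_N^{-1}\,w(k/b_N).$$
Here $b_N\asymp N^\gamma$ is given by a linear recursion, and $w$ is the density of the martingale limit of a Galton–Watson process (Theorem 1).

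* Under $\mathbb P_{z_N}$ the standardized $T(N)$ is asymptotically normal if and only if $N^\gamma(z_N-\zeta)\to+\infty$ and $z_N/N\to0$. In that case all moments converge too (Theorem 2). The choice $z_N=1$ is the theorem of [13].

We give no asymptotic formula for $k=O(\ln N)$, and we do not claim uniformity in $p$.

Several of the tools are classical. Tilting and saddle-point approximation are used as in Daniels [5] and Bahadur and Ranga Rao [3]. Flajolet and Odlyzko [9] studied the coefficients of iterates of a polynomial, the situation which arises here when $N$ is a power of $2$. Lemma 3 and Theorem 1 are modeled on results about Galton–Watson generation sizes due to Dubuc and Seneta [7] and Fleischmann and Wachtel [10]. A link between the critical point of a hierarchical recursion and a branching process is known for pinning models [4]. Our starting point is that, for every $N$, the tilt $z=\zeta$ turns the contaminated groups of the scheme exactly into a branching process. The main work is to obtain estimates which stay uniform as $z\downarrow\zeta$ and as $z\to\infty$.

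Section 2 introduces the branching process and treats $k=O(N^\gamma)$. Section 3 treats the tilted laws and the larger values of $k$. A short appendix (Section 4) answers the Open Question of [13] about $\limsup_N\mu(N)/N$.

The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they and the constants implied by $O$ and $\asymp$ depend only on $p$.

## 2 The case $k=O(N^\gamma)$

### 2.1 A branching process behind the scheme

Define
$$h_n(z):=\frac{\mathbb E\big[z^{T(n)-1};\ \text{some specimen is contaminated}\big]}{pq^{n-1}},$$
so that
$$g(z;n)=zq^{n-1}\big(q+ph_n(z)\big). \tag{2.1}$$
Dividing a contaminated group costs one test if only its second part is contaminated, and two tests otherwise. Hence $h_1=1$ and
$$h_n=z\,h_{n''}+z^2h_{n'}+\frac pq z^2h_{n'}h_{n''},\qquad n\ge2. \tag{2.2}$$
This is equivalent to Theorem 5 of [13]. By induction, $h_n$ has nonnegative coefficients and degree $2n-2$, and for $n\ge2$ the coefficient of $z^{2n-3}$ is positive. At $z=\zeta$ the three coefficients in (2.2) are $\zeta,\zeta^2,\kappa$, and these add up to $1$.

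This suggests the following construction on the infinite binary tree. Independently, each vertex selects its right child only, its left child only, or both children, with probabilities $\zeta,\zeta^2,\kappa$ respectively. Its *cost* is $1$ in the first case and $2$ otherwise. The root is *alive*, and so are the selected children of alive vertices.

Given $n$, assign the *size* $n$ to the root, and the sizes $l',l''$ to the left and right children of a vertex of size $l$. The sizes at depth $d$ are $\lfloor n/2^d\rfloor$ or $\lceil n/2^d\rceil$. Let $B_n$ be the total cost of the alive vertices of size at least $2$. Conditioning on the root and comparing with (2.2), we find
$$H_n(s):=\mathbb E\big[e^{sB_n}\big]=h_n(\zeta e^s).$$
Consequently
$$\mathbb P\{T(N)=k\}=pq^{N-1}\zeta^{1-k}\,\mathbb P\{B_N=k-1\},\qquad k\ge2. \tag{2.3}$$
The mean $b_n:=\mathbb E[B_n]$ satisfies $b_1=0$ and
$$b_n=(1-\zeta)b_{n'}+(1-\zeta^2)b_{n''}+2-\zeta,\qquad n\ge2. \tag{2.4}$$

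The numbers $Z_d$ of alive vertices at depth $d$ form a Galton–Watson process. Its offspring generating function and mean are
$$F(y):=(1-\kappa)y+\kappa y^2,\qquad m:=1+\kappa=2^\gamma .$$
We use the following classical facts about such a process [2], [11]. The martingale $Z_d/m^d$ converges almost surely and in $L_2$ to a variable $W>0$ of mean $1$. All exponential moments of $W$ are finite. Finally, $W$ has a density $w$ which is continuous and strictly positive on $(0,\infty)$. We put $w=0$ on $(-\infty,0]$.

Define $\nu$ by $1-\kappa=m^{-\nu}$. Since $(1-\kappa)m<1$, we have $\nu>1$.

**Lemma 1.** For $n\ge2$ we have $b_n\asymp n^\gamma$, and both $b_{n'}$ and $b_{n''}$ equal $b_n/m+O(1)$. For every $a>0$ we have $\sup_{n\ge2}\mathbb E[e^{aB_n/b_n}]<\infty$. Moreover, $B_n/b_n\to W$ in $L_2$.

*Proof.* With $J:=\lfloor\log_2n\rfloor$ we have $Z_{J-1}\le B_n\le2\sum_{d\le J}Z_d$. This gives $b_n\asymp n^\gamma$. It also bounds $B_n/b_n$ by a constant times a convex combination of the variables $Z_d/m^d$. These are conditional expectations of $W$, so Jensen's inequality gives $\mathbb E[e^{aB_n/b_n}]\le\mathbb E[e^{CaW}]$.

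By (2.4), for $l\ge1$,
$$b_{2l+1}-b_{2l}=(1-\zeta^2)(b_{l+1}-b_l),\qquad b_{2l+2}-b_{2l+1}=(1-\zeta)(b_{l+1}-b_l).$$
Hence consecutive differences are bounded, and the assertion about $b_{n'},b_{n''}$ follows from (2.4).

Let $I',I''$ indicate that the left and right children of the root are alive. Let $(B',W')$ and $(B'',W'')$ be the copies of $(B_{n'},W)$ and $(B_{n''},W)$ defined by the two subtrees. Then, in $L_2$,
$$\frac{B_n}{b_n}-W=\frac{I'}m\Big(\frac{B'}{b_{n'}}-W'\Big)+\frac{I''}m\Big(\frac{B''}{b_{n''}}-W''\Big)+o(1).$$
The two differences are centered, independent of each other, and independent of $(I',I'')$. Also $\mathbb E[I'+I'']=m$. Thus the finite number $L:=\limsup_n\mathbb E[(B_n/b_n-W)^2]$ satisfies $L\le L/m$, and so $L=0$. ■

### 2.2 The generating function of $B_n$

We rewrite (2.2) as
$$h_n=\frac pqz^2h_{n'}h_{n''}(1+r_n),\qquad r_n(z):=\frac{q}{pz\,h_{n'}(z)}+\frac{q}{p\,h_{n''}(z)}. \tag{2.5}$$
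For $s=\epsilon+it$ put $\epsilon_\pm:=\max(\pm\epsilon,0)$ and
$$y_n=y_n(s):=\frac{|H_n(s)|}{H_n(\epsilon_+)}\le1,\qquad \theta_n:=\frac1{1+r_n(\zeta e^{\epsilon_+})}.$$
The triangle inequality in (2.2) gives
$$y_n\le(1-\theta_n)\max(y_{n'},y_{n''})+\theta_n\,y_{n'}y_{n''}. \tag{2.6}$$
The function $r_n$ decreases on $(0,\infty)$ and $1+r_n(\zeta)=1/\kappa$. Hence $\theta_n\ge\kappa$, and
$$y_n\le F\big(\max(y_{n'},y_{n''})\big)\le\max(y_{n'},y_{n''}). \tag{2.7}$$

**Lemma 2.** Let $s=\epsilon+it\ne0$ with $|\epsilon|\le1$ and $|t|\le\pi$, and put $n_1:=\lceil|s|^{-1/\gamma}\rceil+1$. Then
$$y_n\le1-c\,\frac{t^2+\epsilon_-^2}{|s|^2}\qquad\text{for } n\ge n_1. \tag{2.8}$$
If in addition $\epsilon\le|t|$, then
$$y_n\le C\,(n^\gamma|s|)^{-\nu}\qquad\text{for } n\ge1. \tag{2.9}$$

*Proof.* By (2.7) it suffices to prove (2.8) for $n_1\le n<2n_1$. In this range $c\le b_n|s|\le C_0$, so $H_n(\epsilon)\le C$ by Lemma 1.

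Let $B,B^*$ be independent copies of $B_n$. There is an event $\mathcal E$ of probability at least $c$ on which
$$|s|B\le C,\qquad |s|(B-B^*)\ge c,\qquad |t|(B-B^*)\le\pi .$$
Indeed, for large $n$ take $\mathcal E=\{C_0B^*\le b_n,\ 2b_n\le C_0B\le3b_n\}$, and use Lemma 1 and the positivity of $w$. For the finitely many other $n$ take $\mathcal E=\{B=2n-2,\ B^*=2n-3\}$.

Restricting the expectation to $\mathcal E$, we get
$$H_n(\epsilon)^2-|H_n(s)|^2=\mathbb E\Big[e^{\epsilon(B+B^*)}\big(1-\cos (t(B-B^*))\big)\Big]\ge c\,t^2/|s|^2 .$$
Thus $|H_n(s)|\le H_n(\epsilon)(1-ct^2/|s|^2)$. If $\epsilon<0$, we also have $1-H_n(\epsilon)\ge\mathbb E[1-e^{\epsilon B};\mathcal E]\ge c|\epsilon|/|s|$. These two bounds prove (2.8).

If $\epsilon\le|t|$, then (2.8) gives $y_n\le y_*$ for $n\ge n_1$, where $y_*<1$ depends only on $p$. By (2.7), $y_n$ is at most the $d$-th iterate $F^{\circ d}(y_*)$ whenever $n\ge2^dn_1$. The iterates decrease geometrically, because $F(y)/y\le F(y_*)/y_*<1$ on $(0,y_*]$. Since $F(y)=(1-\kappa)y\,(1+O(y))$, it follows that
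$$F^{\circ d}(y_*)\le C(1-\kappa)^d=C\,2^{-d\gamma\nu}.$$
This proves (2.9) for $n\ge n_1$. For $n<n_1$ it follows from $y_n\le1$. ■

For $n\ge2$ let $\tilde B_n:=2+B_{n'}+B^*_{n''}$, with independent summands. This variable has the law of $B_n$ given that the root selects both children. Let $\tilde w$ be the density of $(W+W^*)/m$, where $W^*$ is an independent copy of $W$. It is positive on $(0,\infty)$.

**Lemma 3.** The densities $w$ and $\tilde w$ are bounded and uniformly continuous on $\mathbb R$. As $n\to\infty$, uniformly in $l\in\mathbb Z$,
$$b_n\mathbb P\{B_n=l\}=w(l/b_n)+o(1),\qquad b_n\mathbb P\{\tilde B_n=l\}=\tilde w(l/b_n)+o(1). \tag{2.10}$$
Furthermore, for $n\ge2$, $k\ge1$, $l\le k$ and $x>0$,
$$b_n\mathbb P\{\tilde B_n=l\}\le C\min\{1,(k/b_n)^{2\nu-1}\},\qquad \tilde w(x)\le C\min\{1,x^{2\nu-1}\}. \tag{2.11}$$

*Proof.* By Lemma 1, the characteristic functions of $B_n/b_n$ and $\tilde B_n/b_n$ converge to those of $W$ and $(W+W^*)/m$. By (2.9) they are bounded by $C\min(1,|u|^{-\nu})$ on $|u|\le\pi b_n$. Since $\nu>1$, their restrictions to these intervals converge in $L_1(\mathbb R)$. Fourier inversion gives the first assertion, formula (2.10), and the bound $b_n\mathbb P\{\tilde B_n=l\}\le C$.

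Inverting along $\operatorname{Re}s=-1/k$ instead, and applying (2.9) to $n'$ and $n''$, we get
$$\mathbb P\{\tilde B_n=l\}\le Ce^{l/k}\,b_n^{-2\nu}\int_{-\pi}^{\pi}(k^{-2}+t^2)^{-\nu}dt\le C\,b_n^{-2\nu}k^{2\nu-1}.$$
The bound on $\tilde w$ follows by taking $l=k=\lceil xb_n\rceil$ and letting $n\to\infty$. ■

### 2.3 The behavior of $\mathbb P\{T(N)=k\}$ as $N\to\infty$

**Theorem 1.** Let $k=k_N$ be integers such that $k/N^\gamma$ is bounded and $k/\ln N\to\infty$. Then
$$\mathbb P\{T(N)=k\}=\frac{pq^{N-1}\zeta^{1-k}}{b_N}\;w\Big(\frac k{b_N}\Big)\,(1+o(1)),\qquad N\to\infty. \tag{2.12}$$

*Proof.* Put $x:=k/b_N$. By (2.3) we must show that $b_N\mathbb P\{B_N=k-1\}\sim w(x)$. Passing to subsequences, we may assume that $x$ converges. If the limit is positive, (2.10) suffices. So let $x\to0$.

Let $D$ be the depth of the first alive vertex which selects both children. Then $\mathbb P\{D=d\}=\kappa(1-\kappa)^d$. Put $\rho:=(1-\kappa)m=m^{1-\nu}<1$. Conditioning on $D$ gives
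$$w(x)=\sum_{d\ge0}\kappa\rho^d\,\tilde w(m^dx). \tag{2.13}$$
This holds at every point, since both sides are continuous.

Define $d_0$ by $1/m<m^{d_0}x\le1$, and put $d_*:=\lfloor\log_2N\rfloor-1$. Then $d_0\to\infty$ and $N/2^{d_0}\asymp k^{1/\gamma}$, so $d_*-d_0\to\infty$. The term $d=d_0$ of (2.13) shows that $w(x)\ge c\rho^{d_0}$. Hence errors of size $o(\rho^{d_0})$ are negligible. In particular this applies to
$$b_N\mathbb P\{D>d_*\}\le C\rho^{d_*}=o(\rho^{d_0}). \tag{2.14}$$

Let $d\le d_*$, and condition on $D=d$ and on the alive path down to depth $d$. The endpoint of the path has a size $n\ge2$ with $n\asymp N/2^d$. The variable $B_N$ is then distributed as $a+\tilde B_n$, where $a\in[0,2\log_2N]$ is the cost of the earlier vertices on the path. By Lemma 1, iterated along the path,
$$b_n\asymp m^{-d}b_N,\qquad b_n=m^{-d}b_N+O(1).$$
Therefore (2.11) yields
$$b_N\mathbb P\{B_N=k-1,\,D=d\}\le C\rho^d\min\{1,(m^dx)^{2\nu-1}\}\le C\rho^{d_0+|d-d_0|}. \tag{2.15}$$
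By (2.11), every term of (2.13) obeys the same bound.

Now keep $d-d_0$ fixed. Then $b_n\asymp k\to\infty$ and $a=o(k)$. Thus $(k-1-a)/b_n=m^dx+o(1)$, uniformly over the paths, and (2.10) gives
$$b_N\mathbb P\{B_N=k-1,\,D=d\}=\kappa\rho^d\,\tilde w(m^dx)+o(\rho^{d_0}).$$
We divide by $\rho^{d_0}$ and sum over $d$, using (2.14) and dominated convergence with the bound (2.15). The result is $b_N\mathbb P\{B_N=k-1\}=w(x)+o(\rho^{d_0})$. ■

**Remark 1.** The proof shows that $w(x)\asymp x^{\nu-1}$ as $x\downarrow0$. Hence, if $k/\ln N\to\infty$ and $k=o(N^\gamma)$, then
$$\mathbb P\{T(N)=k\}\asymp q^N\zeta^{-k}k^{\nu-1}N^{-\gamma\nu}.$$

## 3 The case of a larger $k$

### 3.1 The generating function and the cumulants of the tilted law

For $z=\zeta e^\epsilon$ with $\epsilon>0$ we write
$$\delta:=\min(\epsilon,1),\qquad \ell:=\delta^{-1/\gamma},\qquad M:=\frac{N}{\ell z}. \tag{3.1}$$
The number $M$ will play the role of a sample size. All estimates below are uniform in $z>\zeta$.

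Jensen's inequality and Lemma 1 give
$$h_n(z)\ge e^{\epsilon b_n}\ge z\,e^{\delta(b_n-1)}\ge z\exp\big(c(n/\ell)^\gamma-1\big),\qquad n\ge2. \tag{3.2}$$
So there is an integer $n_2\asymp\ell$ with $\kappa h_n(z)\ge e^2$ for $n\ge n_2$. By (2.2), $\kappa h_n(z)\ge\kappa h_{n'}(z)\cdot\kappa h_{n''}(z)$. Induction then gives $\kappa h_n(z)\ge e^{n/n_2}$ for $n\ge n_2$. Since $h_n(z)\ge1$ for all $n$, we obtain constants $c_1,C_1$ such that
$$h_n(z)\ge ce^{cn/\ell}\quad(n\ge1),\qquad 1-\theta_n\le r_n(z)\le C_1e^{-2c_1n/\ell}\quad(n\ge2). \tag{3.3}$$

**Lemma 4.** There is a constant $R$ with the following property. Let $N\ge n_0\ge2$, and halve $N$ repeatedly, stopping at each part smaller than $2n_0$. This produces parts $N_1,\dots,N_K\in[n_0,2n_0)$, where $K\le N/n_0$. Suppose that $\omega\in\mathbb C$ satisfies
$$|\omega|\ge\zeta/2,\qquad |h_n(\omega)|\ge R|\omega|\quad\text{for } n_0\le n<2n_0. \tag{3.4}$$
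Then
$$g(\omega;N)=pq^{N-1}\omega\Big(\frac{p\omega^2}q\Big)^{K-1}\prod_{l=1}^Kh_{N_l}(\omega)\big(1+e_l(\omega)\big), \tag{3.5}$$
where the $e_l$ are rational functions with $|e_l(\omega)|\le\min(1/2,\,C/|\omega|)$.

*Proof.* If $|h_{n'}(\omega)|$ and $|h_{n''}(\omega)|$ are at least $R|\omega|$, then $|r_n(\omega)|\le C/(R|\omega|)$. For large $R$ this is at most $1/2$, and (2.5) gives $|h_n(\omega)|\ge(p/2q)R^2|\omega|^4\ge R|\omega|$. So the lower bound in (3.4) extends to all $n\ge n_0$.

Now apply (2.5) at each of the $K-1$ divisions. The remaining factor $1+q/(ph_N(\omega))$ comes from (2.1). ■

From now on $n_0:=\lceil A\ell\rceil$, where $A\ge\max(3,C_1/c_1)$ is a constant so large that (3.2) gives
$$h_n(z)\ge4Rz\qquad\text{for } n\ge n_0. \tag{3.6}$$
If $\epsilon\ge1$, only finitely many $n$ can occur in the range $n_0\le n<2n_0$. For those $n$, the law with generating function $y\mapsto h_n(zy)/h_n(z)$ has

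* mass at least $c$ at $2n-2$,
* mass at least $c/z$ at $2n-3$,
* total mass $O(1/z)$ outside $2n-2$.

We refer to these facts as $(*)$.

**Lemma 5.** Let $N\ge n_0$ and $y_N=y_N(\epsilon+it)$. Then
$$y_N\le\exp\big(-cM\min(1,t^2/\delta^2)\big),\qquad |t|\le\pi. \tag{3.7}$$
For each $\eta\in(0,1)$ there is a constant $c_\eta>0$ such that
$$\int_{\eta\delta\le|t|\le\pi}y_N\,dt\le C\delta e^{-c_\eta M}. \tag{3.8}$$

*Proof.* For $n_0\le n<2n_0$ we have
$$y_n\le1-\frac cz\min(1,t^2/\delta^2).$$
If $\epsilon<1$, this is (2.8), since $n_1\le n_0$. If $\epsilon\ge1$, it follows from $(*)$, which gives $1-y_n^2\ge c(1-\cos t)/z$.

Set $v:=c_2\min(1,t^2/\delta^2)/(\ell z)$. For a small enough constant $c_2$ we have $v\le c_1/\ell$ and
$$y_n\le e^{-v(n+n_0)} \tag{3.9}$$
for $n_0\le n<2n_0$.

We extend (3.9) to $n\ge2n_0$ by induction. Since $n''+n_0\le n$, inequality (2.6) gives
$$y_n\le(1-\theta_n)e^{-v(n'+n_0)}+\theta_ne^{-v(n+2n_0)}\le e^{-v(n+2n_0)}\big[1+(1-\theta_n)(e^{vn}-1)\big].$$
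By (3.3),
$$(1-\theta_n)(e^{vn}-1)\le C_1vn\,e^{-c_1n/\ell}\le vC_1\ell/c_1\le vn_0 .$$
So the bracket is at most $e^{vn_0}$. This proves (3.9), and with it (3.7).

Formula (3.7) implies (3.8) when $\epsilon\ge1$. When $\epsilon<1$ it handles the range $\eta\delta\le|t|\le\delta$. For $|t|\ge\delta=\epsilon$, formula (2.9) and $N^\gamma\ge1/\delta$ give $y_N\le C(\delta/|t|)^\nu$. Fix $a\in(1/\nu,1)$. Then
$$y_N=y_N^a\,y_N^{1-a}\le C(\delta/|t|)^{a\nu}e^{-c(1-a)M},$$
and integration completes the proof. ■

**Lemma 6.** Let $N\ge n_0$. There is a constant $c_3$ such that $g(ze^s;N)\ne0$ for $|s|\le c_3\delta$. The cumulants $\Gamma_r$ of $T(N)$ under $\mathbb P_z$ satisfy
$$|\Gamma_r|\le C\,r!\,M\,(c_3\delta)^{-r}\quad(r\ge2),\qquad \sigma_z^2\asymp M/\delta^2. \tag{3.10}$$

*Proof.* For $n_0\le n<2n_0$ and $|s|\le\delta$ we claim that
$$\frac{h_n(ze^s)}{h_n(z)}=e^{a_ns}\Big(1+O\Big(\frac{|s|}{\delta z}\Big)\Big), \tag{3.11}$$
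where $a_n=2n-2$ if $\epsilon\ge1$, and $a_n=0$ otherwise. For $\epsilon\ge1$ this follows from $(*)$. For $\epsilon<1$ we have $z\asymp1$, $H_n(\epsilon)\ge1$ and $\epsilon b_n\le C$. Lemma 1 then gives
$$|H_n(\epsilon+s)-H_n(\epsilon)|\le|s|\,\mathbb E\big[B_ne^{2\epsilon B_n}\big]\le\frac{|s|}{\epsilon}\,\mathbb E\big[e^{3\epsilon B_n}\big]\le \frac{C|s|}\delta ,$$
which proves the claim.

Choose $c_3$ so small that, for $|s|\le c_3\delta$, the error term in (3.11) has modulus at most $1/2$, the ratio in (3.11) has modulus at least $1/2$, and $1/2\le|e^s|\le2$. By (3.6), $\omega=ze^s$ then satisfies (3.4). Formulas (3.5) and (3.11) show that $\ln g(ze^s;N)$ has an analytic branch on this disc. This branch differs from an affine function of $s$ by $O(K/z)=O(M)$. Cauchy's estimates give the upper bounds in (3.10).

Finally, $y_N$ is the modulus of the characteristic function of $T(N)$ under $\mathbb P_z\{\,\cdot\mid T(N)>1\}$. Letting $t\to0$ in (3.7) shows that the conditional variance is at least $cM/\delta^2$. The conditioning event has probability $ph_N(z)/(q+ph_N(z))\ge p$. Hence $\sigma_z^2\ge cM/\delta^2$. ■

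We also need information at infinity. Apply Lemma 4 with $n_0=2$. The polynomials $h_2,h_3$ have degree at least $2$, so (3.4) holds for all $|\omega|\ge C_2$, where $C_2$ is a large constant. Each of them is its leading term times $1+O(1/|\omega|)$. Thus (3.5) gives, for $N\ge2$,
$$g(\omega;N)=\omega^{2N-1}e^{\Psi(1/\omega)},\qquad\text{where }\Psi(u)\text{ is analytic and }O(N)\text{ on }|u|\le1/C_2. \tag{3.12}$$

### 3.2 The behavior of $T(N)$ as $N\to\infty$

Let $Z$ be a standard normal variable, let $\varphi$ be its density, and put $Y:=(T(N)-\mu_z)/\sigma_z$.

**Theorem 2.** (a) There is a constant $M_0$ such that the following holds whenever $z>\zeta$ and $M\ge M_0$. For all integers $r\ge1$,
$$\sup_x\big|\mathbb P_z\{Y\le x\}-\mathbb P\{Z\le x\}\big|\le\frac C{\sqrt M},\qquad \big|\mathbb E_z[Y^r]-\mathbb E[Z^r]\big|\le\frac{C(p,r)}{\sqrt M}. \tag{3.13}$$
Uniformly in the integer $k\ge2$, with $x:=(k-\mu_z)/\sigma_z$,
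$$\sigma_z\mathbb P_z\{T(N)=k\}=\varphi(x)\Big[1+\frac{\Gamma_3}{6\sigma_z^3}(x^3-3x)\Big]+O\Big(\frac1M\Big). \tag{3.14}$$

(b) Let $z_N>0$ be any sequence. Under $\mathbb P_{z_N}$, the variable $Y$ converges to $Z$ in distribution if and only if
$$N^\gamma(z_N-\zeta)\to+\infty\qquad\text{and}\qquad z_N/N\to0. \tag{3.15}$$
In that case all moments converge as well.

*Proof.* (a) Since $N=M\ell z\ge M\zeta\ell$, a large $M_0$ ensures that $N\ge n_0$. By (3.10), $\delta\sigma_z\asymp\sqrt M$ and
$$|\Gamma_r|/\sigma_z^r\le r!\,\big(C/\sqrt M\big)^{r-2},\qquad r\ge3 .$$
Moments are polynomials in cumulants, so the second bound in (3.13) follows.

Fix a small $\eta\in(0,c_3)$. For $|u|\le\eta\delta\sigma_z$ the cumulant series of $\ln\mathbb E_z[e^{iuY}]$ converges. Its terms of order at least $3$ have a sum which is $O(|u|^3/\sqrt M)$ and at most $u^2/8$ in modulus. Those of order at least $4$ have sum $O(u^4/M)$. Therefore
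$$\mathbb E_z\big[e^{iuY}\big]=e^{-u^2/2}\Big[1+\frac{\Gamma_3(iu)^3}{6\sigma_z^3}\Big]+O\Big(\frac{u^4e^{-u^2/4}}M\Big). \tag{3.16}$$
Esseen's inequality [8, Section XVI.3] bounds the supremum in (3.13) by
$$\int_{-U}^U\big|\mathbb E_z[e^{iuY}]-e^{-u^2/2}\big|\,\frac{du}{|u|}+\frac CU .$$
Taking $U=\eta\delta\sigma_z$ proves the first bound in (3.13).

For $k\ge2$ we have
$$\sigma_z\mathbb P_z\{T(N)=k\}=\frac{\sigma_z}{2\pi}\int_{-\pi}^{\pi}e^{-itk}\,\mathbb E_z\big[e^{itT(N)};\,T(N)>1\big]\,dt .$$
The integrand has modulus at most $y_N$. By (3.8), the range $|t|\ge\eta\delta$ contributes $O(\sqrt Me^{-cM})$. On the remaining range we may drop the restriction $T(N)>1$ at the same cost, because (3.3) gives
$$\mathbb P_z\{T(N)=1\}=\frac q{q+ph_N(z)}\le Ce^{-cM}.$$
Substituting $u=t\sigma_z$, inserting (3.16), and extending the Gaussian integrals to $\mathbb R$, we obtain (3.14).

(b) Under (3.15) we have $z_N>\zeta$ eventually and $M\to\infty$, so (a) applies. If (3.15) fails, then along a subsequence one of two things happens.

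In the first case $N^\gamma(z_N-\zeta)$ is bounded above. Then $h_N(z_N)$ is bounded by Lemma 1, so $\mathbb P_{z_N}\{T(N)=1\}$ stays away from $0$.

In the second case $N/z_N$ is bounded. Then (3.12) gives
$$\mathbb P_{z_N}\{T(N)=2N-1\}=e^{\Psi(0)-\Psi(1/z_N)}\ge e^{-CN/z_N},$$
which stays away from $0$.

In both cases $Y$ has an atom of mass bounded below, which excludes a continuous limit law. ■

We can now prove our main result.

**Theorem 3.** Let $\mathcal A(N,k)$ be given by (1.3).

(a) There is a constant $C_*=C_*(p)$ such that, uniformly for integers $k$ with $C_*N^\gamma\le k\le2N-2$,
$$\mathbb P\{T(N)=k\}=\mathcal A(N,k)\Big[1+O\Big((N^\gamma/k)^{1/(1-\gamma)}\Big)\Big]. \tag{3.17}$$

(b) If $2\le k=o(N^\gamma)$, then $\mathbb P\{T(N)=k\}/\mathcal A(N,k)\to0$ as $N\to\infty$.

*Proof.* (a) If $C_*$ is large, the range of $k$ is empty unless $N$ is large.

*Step 1: locating the tilt.* Put $\epsilon_1:=(2A/N)^\gamma<1$. By (2.1), for $z=\zeta e^\epsilon$ with any real $\epsilon$,
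$$\mu_z=1+\frac{p\,\mathbb E[B_Ne^{\epsilon B_N}]}{q+p\,\mathbb E[e^{\epsilon B_N}]}. \tag{3.18}$$
By Lemma 1, this is of order $N^\gamma$ at $\epsilon=\epsilon_1$. For $\epsilon\ge\epsilon_1$ we have $N\ge n_0$, and (3.10) gives
$$\frac{d\mu_z}{d\epsilon}=\sigma_z^2\asymp N\delta^{1/\gamma-2}e^{-\epsilon}. \tag{3.19}$$
Integrate over $[\epsilon_1,\epsilon]$ and over $[\epsilon,\infty)$. Since $1/\gamma>1$ and $N\epsilon_1^{1/\gamma-1}\asymp N^\gamma$, we get
$$\mu_z\asymp N\delta^{1/\gamma-1},\qquad 2N-1-\mu_z\asymp N/z,\qquad \epsilon\ge\epsilon_1. \tag{3.20}$$

Now let $\mu_z=k$ and $j=2N-1-k$. For large $C_*$ we have $\epsilon\ge\epsilon_1$, and so $z\asymp N/j$. By (1.2), it suffices to prove that
$$\sigma_z\mathbb P_z\{T(N)=k\}=\frac{j^{j+1/2}e^{-j}}{j!}+O\Big((N^\gamma/k)^{1/(1-\gamma)}\Big), \tag{3.21}$$
since the first term on the right is bounded below. Note that an error $O(1/N)$ is admissible, because $k<2N$. Let $\tau>0$ be a small constant, to be fixed in Step 3.

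*Step 2: $j\ge\tau N$.* Here $z\asymp1$, and (3.20) gives
$$M\asymp N\delta^{1/\gamma}\asymp(k/N^\gamma)^{1/(1-\gamma)}.$$
So $M\ge M_0$ for large $C_*$. Formula (3.14) at $x=0$ and Stirling's formula prove (3.21).

*Step 3: $1\le j<\tau N$.* Let $V:=2N-1-T(N)$, so that $\mathbb E_z[V]=j$. If $\tau$ is small, then $z$ is large, and (3.12) gives
$$\mathbb E_z[y^V]=\exp\big(\Psi(y/z)-\Psi(1/z)\big),\qquad |y|\le e^4.$$
The exponent has derivative $j$ at $y=1$. Its second derivative is $O(N/z^2)=O(j^2/N)$ on this disc. Hence
$$\mathbb E_z\big[e^{it(V-j)}\big]=\exp\big(j(e^{it}-1-it)+\Delta(t)\big),$$
where $\Delta$ is analytic on the complex disc $|t|\le4$ and satisfies $|\Delta(t)|\le Cj^2|t|^2/N$ there.

We interpolate between this law and the Poisson law. For complex $\lambda$ put
$$Q_\lambda(t):=j(e^{it}-1-it)+\lambda\Delta(t),\qquad v_\lambda:=-Q_\lambda''(0),\qquad G(\lambda):=\frac{\sqrt{v_\lambda}}{2\pi}\int_{-\pi}^{\pi}e^{Q_\lambda(t)}dt .$$
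Choose $c_4$ so that $|\lambda\Delta(t)|\le j|t|^2/10$ whenever $|\lambda|\le c_4N/j$, and take $\tau\le c_4/2$. On this disc of values of $\lambda$, which has radius at least $2$, we have $|v_\lambda-j|\le j/5$. So $G$ is analytic there, with the principal square root. Moreover,
$$G(1)=\sigma_z\mathbb P_z\{V=j\},\qquad G(0)=\frac{j^{j+1/2}e^{-j}}{j!}.$$

For real $|t|\le\pi$ we have $1-\cos t\ge t^2/5$. Thus both $Q_\lambda(t)$ and $-v_\lambda t^2/2$ have real part at most $-jt^2/10$. Cauchy's estimates give $Q_\lambda(t)=-v_\lambda t^2/2+a_\lambda t^3+O(jt^4)$ with $a_\lambda=O(j)$. Therefore
$$e^{Q_\lambda(t)}=e^{-v_\lambda t^2/2}(1+a_\lambda t^3)+O\big((jt^4+j^2t^6)e^{-jt^2/10}\big).$$
The odd term integrates to $0$, so $G(\lambda)=(2\pi)^{-1/2}+O(1/j)$ on the whole disc $|\lambda|\le c_4N/j$. The Schwarz lemma, applied to $G-G(0)$, now gives
$$|G(1)-G(0)|\le\frac Cj\cdot\frac j{c_4N}=O\Big(\frac1N\Big).$$
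This proves (3.21).

(b) By (3.18), $\mu_\zeta=1+pb_N$. So the solution of $\mu_z=k$ satisfies $z<\zeta$ for large $N$. Consequently
$$g(z;N)z^{-k}\ge q^Nz^{1-k}\ge q^N\zeta^{1-k},\qquad \sigma_z^2\le\mathbb E_z\big[(T(N)-1)^2\big]\le\frac pq\,\mathbb E[B_N^2]\le Cb_N^2 .$$
By (2.3), the ratio in question is at most $Cb_N\mathbb P\{B_N=k-1\}$. This tends to $0$ by Lemma 3, since $w(0)=0$. ■

**Remark 2.** At most two sizes occur at each depth of the tree. Hence, for a given $z$, the recursion (2.2) evaluates $g(z;N)$, $\mu_z$ and $\sigma_z^2$ in $O(\ln N)$ arithmetic operations.

Theorem 3 also determines the probability of exhausting a budget of tests.

**Corollary 1.** Let $k\le2N-2$ be integers with $(k-\mu(N))/\sqrt N\to+\infty$, and let $\mu_z=k$. Then
$$\mathbb P\{T(N)\ge k\}\sim\frac z{z-1}\,\mathcal A(N,k),\qquad N\to\infty.$$

*Proof.* Here $z>1$, so $\delta\asymp1$. By (3.10) and (3.20), $k\asymp N$ and $\sigma_z^2\asymp M\asymp j$. In particular $\mathbb P\{T(N)=k\}\sim\mathcal A(N,k)$. By (1.2),
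$$\frac{\mathbb P\{T(N)\ge k\}}{\mathbb P\{T(N)=k\}}=\sum_{l\ge0}z^{-l}\,\frac{\mathbb P_z\{T(N)=k+l\}}{\mathbb P_z\{T(N)=k\}}.$$
We may assume that $j$ is bounded or tends to infinity. If $j$ is bounded, then $z\to\infty$ and the denominator on the right is bounded below, by (3.21). So the sum tends to $1$, as does $z/(z-1)$.

If $j\to\infty$, then (3.14) shows that the $l$-th quotient is $1+O(M^{-1/2}+l^2/\sigma_z^2)$. The sum is therefore
$$\frac z{z-1}\Big[1+O\Big(M^{-1/2}+\sigma_z^{-2}(1-1/z)^{-2}\Big)\Big].$$
For $z\ge2$ the second error term is $O(1/M)$. For $z<2$, formula (3.19) gives $\sigma_z^2\asymp N$ and $k-\mu(N)\asymp N(z-1)$, so this term is $O(N/(k-\mu(N))^2)$. Both bounds tend to $0$. ■

## 4 Appendix

The center $\mu(N)/N$ of the distribution oscillates with $N$. Put
$$f(x):=\sum_{l\ge1}\frac{q^{2^lx}+q^{2^{l-1}x}}{2^l}=\frac{q^x}2+\frac32\sum_{l\ge1}\frac{q^{2^lx}}{2^l},\qquad \alpha_1(q):=2-f(1).$$
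It is shown in [13] that $\mu(2^n)/2^n\to\alpha_1(q)$, and the Open Question there asks whether $\alpha_1(q)$ is the upper limit of $\mu(N)/N$. The answer is yes. Splitting off the small term $f(N)$, as we do below, follows the treatment of halving recurrences by Hwang, Janson and Tsai [12].

**Proposition A1.** For all $q\in(0,1)$ and $N\ge1$,
$$\mu(N)\le N\alpha_1(q)-1+f(N),$$
with equality exactly when $N$ is a power of $2$. In particular, $\limsup_N\mu(N)/N=\alpha_1(q)$.

*Proof.* Theorem 4 of [13] states that $\mu(N)=\mu(N')+\mu(N'')+1-q^N-q^{N'}$ for $N\ge2$. Put $a(N):=\mu(N)+1-f(N)$, so that $a(1)=\alpha_1(q)$. Since $2f(x)=f(2x)+q^{2x}+q^x$, we get
$$a(N)-a(N')-a(N'')=f(N')+f(N'')-2f(N/2)+q^{N/2}-q^{N'} .$$
The right side vanishes for even $N$. For $N=2n+1\ge3$, with $x_l:=q^{2^l}$, it equals
$$\frac34\sum_{l\ge0}\frac{x_l^{2n}(1-x_l)^2}{2^l}-\frac{q^n(1-q)}2\ \le\ \frac{q^{n-1}}2\Big[\frac32\sum_{l\ge0}\frac{x_l^2(1-x_l)^2}{2^l}-q(1-q)\Big].$$
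By telescoping,
$$q(1-q)=\sum_{l\ge0}\frac{x_l(1-x_l)-\frac12x_{l+1}(1-x_{l+1})}{2^l}=\sum_{l\ge0}\frac{x_l(1-x_l)^2(1+x_l/2)}{2^l}.$$
So the bracket equals $-\sum_{l\ge0}2^{-l}x_l(1-x_l)^3<0$. By induction $a(N)\le Na(1)$, with equality exactly for powers of $2$. Finally, $f(N)\to0$. ■
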